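# A Short Proof of a Corrected Exposure-Based Generalization Bound for Counterfactual Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe counterfactual learning to rank (CLTR) subtracts a risk term from an inverse propensity scoring (IPS) estimate to obtain a high-confidence lower bound on ranking utility. It rests on a generalization bound by Gupta, Oosterhuis and de Rijke (SIGIR 2023). That bound is false in its published generality, so it cannot be proved at full strength.

We prove it with one explicit extra factor under the square root, for the same estimator and all the same policies. Our proof replaces both variance decompositions of the original argument by one pointwise application of the Cauchy–Schwarz inequality. The factor is optimal when users examine every displayed document, and asymptotically optimal as total exposure grows. When the factor is at most one, we obtain the published bound unchanged. This includes the click model of the original experiments.

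## 1 Introduction

Learning to rank from clicks is complicated by position bias: a document is clicked less often when it is displayed lower [3]. CLTR removes this bias by reweighting clicks with IPS [8]. The resulting estimates can be noisy, so a practitioner needs to know how far they may overstate the quality of a ranker.

**Safe CLTR.** Gupta et al. [5, Theorem 4.2] answer this question with a divergence $d_2$ between the exposure that documents receive under a new policy $\pi$ and under the logging policy. For a constant $\gamma>0$, consider the statement

$$
P\left( U(\pi)\ \ge\ \hat U(\pi)-\sqrt{\gamma\,\frac{Z}{N}\Big(\frac{1-\delta}{\delta}\Big)\,d_2}\ \right)\ \ge\ 1-\delta. \tag{1}
$$

Here $U$ is the true utility, $\hat U$ its IPS estimate from $N$ interactions, and $Z$ the expected number of examined ranks. Their main theorem is Eq. 1 with $\gamma=1$.

**Clicks that occur together.** The published proof splits the variance of $\hat U$ over queries and then over documents. Both splits omit a term, because a shared query or a shared ranking can make clicks occur together. The omission affects the conclusion as well as the proof: no absolute constant $\gamma$ makes Eq. 1 true.

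**Main contributions.** Neither split is needed. In a few lines, we prove Eq. 1 with $\gamma$ equal to

$$
\kappa=r\cdot\min\{K,\ 1+rZ\}, \tag{2}
$$

where $K$ is the ranking length and $r$ is any upper bound on the relevance probabilities; $r=1$ is always allowed. If $\kappa\le1$, this implies the published theorem. If $\kappa>1$, it is weaker than the published claim. Section 4 gives the counterexample and the complete proof. Section 5, which that proof does not use, examines how far the factor can be reduced.

## 2 Related Work

### 2.1 Counterfactual learning to rank

Joachims et al. [8] corrected position bias with IPS. Propensities that average examination probabilities over a logging policy appear in Li et al. [9] and Oosterhuis and de Rijke [11]. For a different estimator, Swaminathan et al. [13] bound the variance by the second moment of an entire interaction, as we do. Jeunen and Gupta [7] point out that dependence between ranks matters when choosing control variates.

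### 2.2 Counterfactual risk minimization

Swaminathan and Joachims [12] introduced variance-penalized learning from logs. Cortes et al. [2] related second moments of importance weights to Rényi divergence, and Wu and Wang [14] used this relation for regularization. Metelli et al. [10] combined it with Cantelli's inequality.

The closest work is Gupta et al. [5], from which we take the exposure divergence, the form of Eq. 1 and the concluding use of Cantelli's inequality. Gupta's thesis [4, Section 2.4.2] revises their variance proof. It uses the law of total variance and takes the utility to be at most one, but it keeps the split over documents. A later extension [6, Theorem 4.1] reduces to Eq. 1 with $\gamma=2$ when trust bias and the regression model are set to zero, so our counterexample applies to it too.

Our Cauchy–Schwarz step is a standard device for sums with few non-zero terms. The contribution is that it replaces both splits here and yields a valid, nearly optimal constant. We know of no earlier counterexample to the published bound.

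## 3 Background

### 3.1 Counterfactual learning to rank

**Position bias in clicks.** We use the setting of [5]. A query $q$ has a finite candidate set $D_q$, and a policy draws a ranking $y=(y_1,\dots,y_K)$ of distinct candidates. Rank $k$ is examined with probability $\theta_k\in(0,1]$, and $Z=\sum_k\theta_k$. Write $\theta(d\mid y)=\theta_k$ if $y_k=d$, and $\theta(d\mid y)=0$ if $d$ is not displayed.

Each document has a relevance probability $R(d\mid q)\le r$, where $r\in(0,1]$. Given $q$ and $y$, the clicks $c(d)\in\{0,1\}$ are independent, with

$$
P(c(d)=1\mid q,y)=\theta(d\mid y)\,R(d\mid q). \tag{3}
$$

Section 4.3 also covers dependent clicks.

**Exposure-based IPS.** Fix a policy $\pi$ and a logging policy $\pi_0$. Suppressing $q$ in the notation, define

$$
\rho(d)=\mathbb E_{y\sim\pi}[\theta(d\mid y)],\qquad
\rho_0(d)=\mathbb E_{y\sim\pi_0}[\theta(d\mid y)],\qquad
w(d)=\frac{\rho(d)}{\rho_0(d)}.
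$$

As IPS requires, $\rho_0(d)>0$ whenever $\rho(d)>0$. Documents with $\rho_0(d)=0$ are omitted from all sums. The utility and the contribution of one logged interaction are

$$
U(\pi)=\mathbb E_q\Big[\sum_d\rho(d)R(d\mid q)\Big],\qquad X=\sum_d w(d)\,c(d).
$$

The estimate $\hat U(\pi)$ is the average of $X$ over $N$ i.i.d. interactions $(q,y,c)$ with $y\sim\pi_0$. Eq. 3 gives $\mathbb E[c(d)\mid q]=\rho_0(d)R(d\mid q)$, so $\mathbb E[\hat U(\pi)]=U(\pi)$.

### 3.2 Divergence and risk

The quantity $d_2=d_2(\rho\,\Vert\,\rho_0)$ of [5] is the exponentiated Rényi divergence between $\rho/Z$ and $\rho_0/Z$, averaged over queries. Equivalently,

$$
Z\,d_2=\mathbb E_q\Big[\sum_d w(d)^2\rho_0(d)\Big]
=\mathbb E_{q,\,y\sim\pi_0}\Big[\sum_d w(d)^2\,\theta(d\mid y)\Big]. \tag{4}
$$

It is positive. We assume it is finite, since the upper bounds are otherwise trivial.

We use Cantelli's inequality [1]: if $Y$ has mean zero and variance at most $V$, then for $t>0$,

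$$
P(Y\ge t)\le\frac{V}{V+t^2}. \tag{5}
$$

This is Markov's inequality applied to $(Y+V/t)^2$.

## 4 A Corrected Exposure-Based Generalization Bound for CLTR

Section 4.1 shows that a correction is necessary. Sections 4.2 and 4.3 prove the corrected bound.

### 4.1 A counterexample to the published bound

**Proposition 4.1.** *For every $N\ge1$, $\delta\in(0,1)$ and $\gamma>0$, Eq. 1 fails in some instance with a deterministic policy $\pi=\pi_0$.*

*Proof.* Let every $\theta_k=1$, and let both policies display one fixed ranking of $K$ documents. Then $Z=K$ and $d_2=1$. Choose $p\in(0,1)$ with $p^N>\delta$. Take two queries: with probability $p$ all documents have relevance one, and otherwise all have relevance zero.

Then $U(\pi)=pK$, while $\hat U(\pi)=K$ with probability $p^N>\delta$. For large $K$, the error $(1-p)K$ exceeds the risk term $\sqrt{\gamma K(1-\delta)/(N\delta)}$. ∎

For example, take $K=10$, $N=1$, $p=1/2$ and $\delta=1/3$. The published theorem says that $\hat U(\pi)-U(\pi)$ exceeds $\sqrt{20}$ with probability at most $1/3$. In fact it equals $5$ with probability $1/2$. The clicks here are deterministic given the query, so assuming independent examinations does not rescue the claim.

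### 4.2 A direct bound on variance

**Theorem 4.2.** *For all policies $\pi$ and $\pi_0$ as in Section 3, with $\kappa$ from Eq. 2,*

$$
\mathrm{Var}\big[\hat U(\pi)\big]\le\kappa\,\frac ZN\,d_2 .
$$

*Proof.* Let $M=\sum_d c(d)\le K$ be the number of clicks in an interaction. Given $q$, $y$ and a click on $d$, the other documents receive at most $rZ$ clicks in expectation. Hence

$$
\mathbb E[M\,c(d)\mid q,y]\ \le\ r\,\theta(d\mid y)\min\{K,1+rZ\}\ =\ \kappa\,\theta(d\mid y). \tag{6}
$$

Since $X$ is a sum of $M$ weights, Cauchy–Schwarz gives $X^2\le M\sum_d w(d)^2c(d)$. By Eq. 6 and Eq. 4,

$$
N\,\mathrm{Var}\big[\hat U(\pi)\big]\ \le\ \mathbb E[X^2]\ \le\ \mathbb E\Big[\sum_d w(d)^2\,M\,c(d)\Big]\ \le\ \kappa\,Z\,d_2. \qquad ∎
$$

### 4.3 The resulting bound on performance

**Theorem 4.3.** *For all policies $\pi$ and $\pi_0$ as in Section 3, all $N\ge1$ and all $\delta\in(0,1)$, with probability at least $1-\delta$,*

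$$
U(\pi)\ \ge\ \hat U(\pi)-\sqrt{\kappa\,\frac ZN\Big(\frac{1-\delta}{\delta}\Big)d_2(\rho\,\Vert\,\rho_0)} .
$$

*In particular, the published bound holds whenever $\kappa\le1$.*

*Proof.* Apply Eq. 5 to $Y=\hat U(\pi)-U(\pi)$ with $V=\kappa Zd_2/N$ and $t=\sqrt{V(1-\delta)/\delta}$. Its right-hand side equals $\delta$. ∎

**Comparison with the published proof.** The argument in [5, Eq. 21–22] starts from two asserted identities:

$$
\mathrm{Var}[X]\ \overset{?}{=}\ \mathbb E_q\big[\mathrm{Var}[X\mid q]\big]\ \overset{?}{=}\ \mathbb E_q\Big[\sum_d w(d)^2\,\mathrm{Var}[c(d)\mid q]\Big].
$$

The first omits $\mathrm{Var}_q[\mathbb E[X\mid q]]$, which is the entire variance in Proposition 4.1. The second omits the covariances created by a random ranking, which Section 5 exploits. If both identities are added as hypotheses, then $\gamma=1$ follows from $\mathrm{Var}[c(d)\mid q]\le\rho_0(d)$, Eq. 4 and Eq. 5.

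Without those hypotheses, repairing that route requires estimates for both omitted terms. Our inequality for $X^2$ holds in every single interaction, so neither term has to be considered.

**Dependent clicks.** Independence within an interaction is used only for the term $1+rZ$ in Eq. 6. Suppose instead that clicks are arbitrarily dependent, satisfy Eq. 3, and number at most $m$ per interaction. The same proof then gives both theorems with $\kappa=rm$. One may always take $m=K$, and $m=1$ gives the published bound.

**Risk in CLTR.** The correction can be moved into the confidence level. Taking $t$ in Eq. 5 to be the published risk term shows that the published inequality fails with probability at most

$$
\frac{\kappa\delta}{1-\delta+\kappa\delta}\ \le\ \max\{1,\kappa\}\,\delta\ \le\ (1+Z)\,\delta .
$$

Thus the objective of [5] keeps its form, and only the interpretation of $\delta$ changes. Their simulations use $\theta_k=k^{-2}$, $K=5$ and $r=0.3$. These values give $Z<1.464$ and $\kappa<0.44$, so the published bound is valid for that click model. Like the published statement, Theorem 4.3 concerns exact propensities and a policy chosen independently of the log.

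## 5 Tightness of the Corrected Bound

Both results below use the following single-query instance, with parameters $\varepsilon\in(0,1)$ and non-zero $v\in[0,1]^K$.

- Documents $a_1,\dots,a_K$ have relevance $r$, and documents $b_1,\dots,b_K$ have relevance zero.
- The logging policy displays $(a_1,\dots,a_K)$ with probability $\varepsilon$, and $(b_1,\dots,b_K)$ otherwise.
- The policy $\pi$ fills rank $k$ with $a_k$ with probability $v_k$, and with $b_k$ otherwise.

Let $\xi_k\sim\mathrm{Bernoulli}(r\theta_k)$ be independent, and put

$$
S_v=\sum_k v_k\xi_k,\qquad W_v=\sum_k\theta_kv_k^2 .
$$

Since $w(a_k)=v_k/\varepsilon$, the variable $X$ is distributed as $S_v/\varepsilon$ with probability $\varepsilon$ and is zero otherwise. Moreover, $U(\pi)=\mathbb E[S_v]$ does not depend on $\varepsilon$, and

$$
\varepsilon Zd_2=W_v+\frac{\varepsilon}{1-\varepsilon}\sum_k\theta_k(1-v_k)^2\ \longrightarrow\ W_v\qquad(\varepsilon\to0). \tag{7}
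$$

### 5.1 Lower bounds on the factor

**Theorem 5.1.** *Fix $N$ and $\theta_1,\dots,\theta_K$, and let $r=1$. Suppose Eq. 1 holds with constant $\gamma$ for all $\delta$ and all instances with these parameters. Then:*

1. *If every $\theta_k=1$, then $\gamma\ge K=\kappa$.*
2. *If $K\ge2$, then $\gamma\ge\theta_1+\theta_2$.*
3. *If $Z>1$, then $\gamma\ge Z(1-Z^{-1/3})^3$.*

*Proof.* We first show that for every $v$ as above and every $t>0$,

$$
\gamma\,W_v\ \ge\ t^2p,\qquad\text{where } p=P(S_v\ge t). \tag{8}
$$

Otherwise, choose $p'\in(0,p)$ with $\gamma W_v<t^2p'$, and set $\delta=N\varepsilon p'$. Some interaction has $X\ge t/\varepsilon$ with probability

$$
1-(1-\varepsilon p)^N=N\varepsilon p+O(\varepsilon^2),
$$

which exceeds $\delta$ for small $\varepsilon$. On that event, $N\varepsilon\,\hat U(\pi)\ge t$. However, by Eq. 7,

$$
N\varepsilon\left(U(\pi)+\sqrt{\gamma\frac ZN\Big(\frac{1-\delta}{\delta}\Big)d_2}\right)\ \longrightarrow\ \sqrt{\gamma W_v/p'}\ <\ t .
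$$

So Eq. 1 fails for small $\varepsilon$, a contradiction. This proves Eq. 8.

For item 1, take $v=(1,\dots,1)$ and $t=K$, so that $p=1$ and $W_v=K$.

For item 2, take $v=(\theta_2,\theta_1,0,\dots,0)$ and $t=\theta_1+\theta_2$, so that $p=\theta_1\theta_2$ and $W_v=pt$.

For item 3, take $v=(1,\dots,1)$ and $t=Z-Z^{2/3}$. Then $W_v=Z$, and $S_v$ has mean $Z$ and variance at most $Z$. Applying Eq. 5 to $Z-S_v$ gives $p\ge1-Z^{-1/3}$. ∎

Since $\kappa\le1+Z$, item 3 shows that for $r=1$ the ratio of $\kappa$ to the best possible constant tends to one as $Z\to\infty$.

Item 2 settles the usual case $\theta_1=1$. With unrestricted relevance, the published theorem holds for all instances and all $\delta$ if and only if $K=1$. In particular, it fails for $\theta_k=k^{-2}$ and $K=5$, even with a single query.

### 5.2 When the published constant suffices

For restricted relevance, a weighted Cauchy–Schwarz inequality determines exactly when the published variance bound [5, Theorem 4.1] is true.

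**Theorem 5.2.** *Fix $N$, $r$ and $\theta_1,\dots,\theta_K$. The inequality $\mathrm{Var}[\hat U(\pi)]\le Zd_2/N$ holds in all instances with these parameters if and only if*

$$
A:=\sum_{k=1}^K\frac{r^2\theta_k}{1-r+r^2\theta_k}\ \le\ 1 .
$$

*In that case, Eq. 1 holds with $\gamma=1$.*

*Proof.* Put $\alpha_k=1-r+r^2\theta_k>0$, and define $S_v$ and $W_v$ as above for any $v\in[0,\infty)^K$. Expanding the square and applying Cauchy–Schwarz gives

$$
\mathbb E[S_v^2]-W_v=\Big(\sum_k r\theta_kv_k\Big)^2-\sum_k\alpha_k\theta_kv_k^2\ \le\ (A-1)\sum_k\alpha_k\theta_kv_k^2, \tag{9}
$$

with equality when $v_k$ is proportional to $1/\alpha_k$.

Suppose $A\le1$. Given $q$ and $y$, set $v_k=w(y_k)$. The weights are non-negative, so raising every relevance probability to $r$ can only increase the second moment. Thus $\mathbb E[X^2\mid q,y]\le\mathbb E[S_v^2]\le W_v$. Averaging and using Eq. 4 gives $\mathbb E[X^2]\le Zd_2$. The variance bound follows, and Eq. 5 then gives Eq. 1 with $\gamma=1$.

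Suppose $A>1$. Take $v_k=(\min_j\alpha_j)/\alpha_k$, so that $\mathbb E[S_v^2]>W_v$ by equality in Eq. 9. In the single-query instance,

$$
\varepsilon\,\mathrm{Var}[X]=\mathbb E[S_v^2]-\varepsilon\,U(\pi)^2\ \longrightarrow\ \mathbb E[S_v^2].
$$

By Eq. 7, $\mathrm{Var}[X]>Zd_2$ for small $\varepsilon$. ∎

For $\theta_k=k^{-2}$, $K=5$ and $r=0.64$, we have $A<0.98$. Under that position bias, the published bounds therefore hold whenever no relevance probability exceeds $0.64$.

## 6 Conclusion

The exposure-based generalization bound for CLTR needs a factor that accounts for clicks occurring together. With that factor, it follows from Cauchy–Schwarz within one interaction and Cantelli's inequality, without any variance decomposition. The factor cannot be dropped in general, but the published bound remains valid when relevance probabilities are sufficiently small or users click at most once. In all other cases, the existing risk term can be kept by recalibrating $\delta$.
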